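# Sharp Lower Tail Inequalities for Compressive Toeplitz Matrices with Heavy-Tailed Inputs, with Applications to Detection and System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sanandaji, Vincent and Wakin bounded the probability that a compressive Toeplitz matrix with Gaussian entries shrinks a fixed vector. We prove a stronger bound that needs neither Gaussianity nor exponential moments. For independent inputs with four moments, the output energy has a sub-Gaussian lower tail. The variance proxy is the exact variance when the kurtosis is at least 3 and the skewness is zero, or when the kurtosis is at least 8, and the exponent is then optimal. With only two moments, the Gaussian Laplace transform remains an upper bound, up to an explicit correction. The proofs apply to every positive semidefinite quadratic form.

We use these inequalities to identify sparse impulse responses and to detect changes in a system when the probing input is heavy-tailed.

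## I. INTRODUCTION

Compressive Sensing (CS) infers a signal $a\in\mathbb R^n$ from $d<n$ linear measurements $y=Xa$. Its guarantees often start from a concentration inequality, which says that $\|Xa\|_2^2$ is rarely far from its mean. The lower tail is the half that keeps distinct signals apart, so it governs detection and is the main ingredient of recovery.

When $X$ has independent rows, $\|Xa\|_2^2$ is a sum of independent nonnegative terms, and four moments give a sub-Gaussian lower tail [3], [4]. When $X$ represents a convolution, its rows share their entries. For Gaussian entries a rotation removes this dependence, but that step is unavailable for binary, bursty or impulsive inputs. We show that the Gaussian lower tail nevertheless survives, with the best possible constant.

### A. Compressive Toeplitz Matrices

Let $N=n+d-1$ and let $x=(x_1,\dots,x_N)'$ be the input to a filter with impulse response $a\ne0$. Then $d$ consecutive outputs form the vector

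$$y=Xa=B_ax,\qquad X_{ij}=x_{n+i-j},\qquad (B_a)_{ik}=a_{n+i-k},$$

where $a_j=0$ for $j\notin\{1,\dots,n\}$. For independent inputs of zero mean and unit variance, $y$ has covariance $P=P(a)=B_aB_a'$, and $\mathbf E\|y\|_2^2=\operatorname{tr}P=d\|a\|_2^2$. Define

$$\rho(a)=\frac{\lambda_{\max}(P)}{\|a\|_2^2},\qquad \mu(a)=\frac{\|P\|_F^2}{d\|a\|_2^4},\qquad \nu(a)=\frac{\sum_k (B_a'B_a)_{kk}^2}{d\|a\|_2^4}.$$

The first two quantities come from [1]. The diagonal entries of $B_a'B_a$ are at most $\|a\|_2^2$ and sum to $d\|a\|_2^2$, so $\nu(a)\le1\le\mu(a)\le\rho(a)$.

### B. Related Results

For independent and identically distributed (i.i.d.) standard Gaussian inputs, the main theorem of [1] bounds the upper tail in terms of $\rho(a)$ and gives

$$\mathbf P\{\|y\|_2^2<d\|a\|_2^2(1-\epsilon)\}\le\exp\Big(-\frac{1+2\epsilon}{(1+\epsilon)^2}\cdot\frac{\epsilon^2d}{4\mu(a)}\Big).\tag{1}$$

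See also [2]. The Gaussian inequality of Laurent and Massart [5] removes the factor $(1+2\epsilon)/(1+\epsilon)^2$. Three kinds of results go beyond Gaussian inputs.

- For inputs of sub-Gaussian norm $K$, the Hanson–Wright inequality [6] gives an exponent of order $d\min\{\epsilon^2/(K^4\mu),\epsilon/(K^2\rho)\}$. See [7], [8] for work on its constants. It gives nothing for heavy tails, where $K=\infty$.
- Small ball estimates [9], [10], [11, Lemma B.2] allow heavy tails. They bound the probability that the energy falls below a distribution-dependent fraction of its mean, with unspecified constants, and do not describe small relative deviations.
- If $a$ has $s$ nonzero entries, each input affects at most $s$ outputs. For fourth moments at most $\kappa$, with $\kappa\ge3$, Finner's inequality [12] and the argument of [3] then give the exponent $\epsilon^2d/(2\kappa s)$. This loses a factor of order $s$ for most signals (Section III).

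### C. Main Result

*Assumption 1:* The $x_k$ are independent, with $\mathbf Ex_k=0$, $\mathbf Ex_k^2=1$ and $\mathbf Ex_k^4\le\kappa$. Either $\kappa\ge8$, or $\kappa\ge3$ and $\mathbf Ex_k^3=0$ for all $k$.

Since $\kappa$ is only an upper bound, every independent standardized input with bounded fourth moments satisfies this assumption for some $\kappa$.

**Theorem 1:** Under Assumption 1, fix $a\neq0$ and $c\in\mathbb R^d$, and put $V(a)=2\mu(a)+(\kappa-3)\nu(a)$. For every $\epsilon>0$,

$$\mathbf P\{\|y-c\|_2^2\le d\|a\|_2^2(1-\epsilon)\}\le\exp\Big(-\frac{\epsilon^2d}{2V(a)}\Big)\le\exp\Big(-\frac{\epsilon^2d}{4\mu(a)+2(\kappa-3)}\Big).\tag{2}$$

More generally, let $B$ be any real matrix with $N$ columns and let $A=B'B$. For every fixed vector $c$ and every $t\ge0$,

$$\mathbf E\,e^{-t\|Bx-c\|_2^2}\le\exp\Big(-t\operatorname{tr}A+\frac{t^2}2\Big[2\|A\|_F^2+(\kappa-3)\sum_kA_{kk}^2\Big]\Big).\tag{3}$$

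If all fourth moments equal $\kappa$, the bracket in (3) is exactly $\operatorname{Var}(x'Ax)$. Every positive semidefinite $A\neq0$ then satisfies

$$\mathbf P\{x'Ax\le\mathbf E[x'Ax]-z\}\le\exp\Big(-\frac{z^2}{2\operatorname{Var}(x'Ax)}\Big),\qquad z>0.$$

For Gaussian inputs this is the inequality of [5]. To our knowledge, its extension to inputs with four moments is new. With $\kappa=3$, (2) is strictly stronger than (1), and it also covers Rademacher and uniform inputs. Heavier tails enter only as an additive term next to $\mu(a)$. By conditioning, $c$ may be any disturbance independent of the input.

The second theorem needs only a finite variance.

**Theorem 2:** Let the $x_k$ be i.i.d. with zero mean and unit variance, and let

$$\omega(t)=2\sqrt t+2\,\mathbf E\big[x_1^2\min\{1,\sqrt t\,|x_1|\}\big],$$

so that $\omega(t)\to0$ as $t\to0$. For $\|a\|_2=1$, $c\in\mathbb R^d$ and $t>0$,

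$$\mathbf E\,e^{-t\|y-c\|_2^2}\le\det(I+2tP)^{-1/2}\exp\big(\omega(t)\,d\,t\,(1+t\mu(a))\big).\tag{4}$$

Consequently, for every $\bar\mu\ge\mu(a)$ and $\epsilon\in(0,1)$,

$$\mathbf P\{\|y-c\|_2^2\le d(1-\epsilon)\}\le\big((1-\epsilon)e^{\epsilon+\zeta}\big)^{\frac d{2\bar\mu}},\qquad \zeta=\frac{\epsilon}{(1-\epsilon)^2}\,\omega\Big(\frac{\epsilon}{2\bar\mu(1-\epsilon)}\Big).\tag{5}$$

The determinant factor in (4) is the exact value of the left side for Gaussian inputs and $c=0$. For a fixed input law and fixed $\epsilon$, the correction $\zeta$ tends to zero as $\bar\mu\to\infty$.

We do not improve the upper tail bound of [1], which has no counterpart under these hypotheses. For $a=e_1$ we have $\mathbf P\{\|y\|_2^2>2d\}\ge\mathbf P\{x_n^2>2d\}$, and this may decay only polynomially in $d$.

### D. Organization

Section II proves both theorems and discusses sharpness. Section III specializes them to sparse signals. Sections IV and V treat system identification and detection, and Section VI concludes.

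## II. PROOF OF MAIN RESULT

We integrate out one input at a time. Each step replaces the quadratic form by a combination of two smaller positive semidefinite forms. We start with the scalar case.

**Lemma 1:** Under Assumption 1, with $v=\kappa-1$, every $x_k$ satisfies

$$\sup_{c\in\mathbb R}\mathbf E\,e^{-u(x_k-c)^2}\le e^{-u+vu^2/2}\qquad\text{for all }u\ge0.\tag{6}$$

*Proof:* See Appendix A. ∎

The next lemma is the key step, and it uses no moments.

**Lemma 2:** Let $\xi$ be any real random variable, and let $G(\tau)=\mathbf Ee^{-(\xi+\tau)^2}$ attain its maximum $M$ at $\tau_0$. Put $m=\max\{M,2/3\}$. Then

$$G(\tau)\le(3m-2)\,e^{-(\tau-\tau_0)^2}+2(1-m)\qquad\text{for all }\tau\in\mathbb R.$$

*Proof:* The maximum exists because $G$ is smooth and vanishes at infinity. The claim is immediate if $M\le2/3$, so assume $m=M$. After translating $\xi$, we may assume $\tau_0=0$. Then $\mathbf Ee^{-\xi^2}=M$ and $\mathbf E[\xi e^{-\xi^2}]=0$.

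For real $\xi$ and $\tau$,

$$e^{-2\xi\tau}-1+2\xi\tau\le\sum_{j\ge2}\frac{2^j|\xi\tau|^j}{j!}\le2\big(e^{|\xi\tau|}-1\big)^2\le2\big(e^{\xi^2}-1\big)\big(e^{\tau^2}-1\big).$$

The second inequality holds term by term, since $2^j\le2(2^j-2)$ for $j\ge2$. The third is Cauchy–Schwarz applied to the exponential series. Multiplying by $e^{-\xi^2}$ and taking expectations gives

$$e^{\tau^2}G(\tau)\le M+2(1-M)\big(e^{\tau^2}-1\big),$$

which is the claim. ∎

For a $k\times k$ matrix $A\succeq0$, write $x^{(k)}=(x_1,\dots,x_k)'$ and define

$$F(A)=\sup_{z\in\mathbb R^k}\mathbf E\exp\big(-(x^{(k)}-z)'A(x^{(k)}-z)\big),$$

with $F=1$ when $k=0$. Projecting $c$ onto the range of $B$ shows that

$$\mathbf E\,e^{-\|Bx^{(k)}-c\|_2^2}\le F(B'B)\qquad\text{for all }B\text{ and }c.\tag{7}$$

If $A_{kk}=0$, the last row and column of $A$ vanish and can be deleted. Otherwise write

$$A=\begin{bmatrix}D&\sqrt u\,w\\ \sqrt u\,w'&u\end{bmatrix},\qquad S=D-ww'\succeq0,\qquad r=\|w\|_2^2.\tag{8}$$

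Here $S$ is the Schur complement of $u=A_{kk}$.

**Lemma 3:** Let the $x_k$ be independent. In the notation (8), $F(A)\le F(D)$. Moreover, suppose that $\alpha,\beta,\theta\ge0$ and $\tau_0\in\mathbb R$ satisfy

$$\mathbf E\,e^{-(\sqrt u\,x_k+\tau)^2}\le\alpha e^{-\theta(\tau-\tau_0)^2}+\beta\qquad\text{for all }\tau.$$

Then $F(A)\le\alpha F(S+\theta ww')+\beta F(S)$.

*Proof:* For the first statement, factor $A=B'B$, condition on $x_k$, and apply (7) to the first $k-1$ columns of $B$.

For the second, fix $z$ and let $q=(x_1-z_1,\dots,x_{k-1}-z_{k-1})'$. Then

$$(x^{(k)}-z)'A(x^{(k)}-z)=q'Sq+\big(\sqrt u\,x_k+w'q-\sqrt u\,z_k\big)^2.$$

Integrating over $x_k$ bounds the expectation in the definition of $F(A)$ by

$$\alpha\,\mathbf E\,e^{-q'Sq-\theta(w'q-\sqrt u z_k-\tau_0)^2}+\beta\,\mathbf E\,e^{-q'Sq}.$$

The second expectation is at most $F(S)$. The first is at most $F(S+\theta ww')$, by (7) applied to the matrix obtained by appending the row $\sqrt\theta\,w'$ to $S^{1/2}$. ∎

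We now show that the scalar bound extends to all dimensions with no loss.

**Lemma 4:** Let the $x_k$ be independent and satisfy (6) for some $v\ge2$. Then every $A\succeq0$ satisfies $F(A)\le e^{-\Psi(A)}$, where

$$\Psi(A)=\operatorname{tr}A-\|A\|_F^2-\frac{v-2}2\sum_iA_{ii}^2.$$

*Proof:* We use induction on the dimension, the case $k=0$ being trivial. Use the notation (8) and put $T=e^{-u+vu^2/2}$. Since $\|A\|_F^2=\|D\|_F^2+2ur+u^2$,

$$e^{-\Psi(A)}=e^{-\Psi(D)}\,Te^{2ur}.\tag{9}$$

If $r\ge1/2$, then $Te^{2ur}\ge1$, and the bound $F(A)\le F(D)$ completes the step.

Suppose $r<1/2$. We have

$$\operatorname{tr}S=\operatorname{tr}D-r,\qquad \|D\|_F^2=\|S\|_F^2+2w'Sw+r^2,\qquad 0\le S_{ii}\le D_{ii}.$$

Hence $\Psi(S)\ge\Psi(D)-r+r^2$. As $e^{r-r^2}\le1+r$, it follows that $e^{-\Psi(S)}\le(1+r)e^{-\Psi(D)}$.

Apply Lemma 2 to $\xi=\sqrt u\,x_k$, then Lemma 3 with $\theta=1$, and then the induction hypothesis:

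$$F(A)\le(3m-2)F(D)+2(1-m)F(S)\le e^{-\Psi(D)}\big[m+2r(1-m)\big].\tag{10}$$

Because $v\ge2$,

$$T\ge e^{-u+u^2}\ge\max\{e^{-1/4},\,1/(1+u)\}.$$

Now $e^{-1/4}>2/3$, and $M\le T$ by (6), so $m\le T$. Also $1-T\le uT$. The bracket in (10) is increasing in $m$, so it is at most

$$T+2r(1-T)\le T(1+2ur)\le Te^{2ur}.$$

By (9), this completes the induction. ∎

*Proof of Theorem 1:* Lemmas 1 and 4, applied to $tA$, give (3) through (7). For (2), scale so that $\|a\|_2=1$ and take $B=B_a$. Then $\operatorname{tr}A=d$ and $\|A\|_F=\|P\|_F$, so the bracket in (3) equals $dV(a)$. Markov's inequality bounds the probability in (2) by $\exp(-t\epsilon d+t^2dV(a)/2)$. Choose $t=\epsilon/V(a)$. ∎

*Proof of Theorem 2:* We replace Lemma 2 by a Lindeberg comparison with a standard Gaussian variable $g$.

The function $f(\tau)=e^{-\tau^2}$ has $|f''|\le2$ and $|f'''|\le6$. Its second-order Taylor remainder at increment $\xi$ is therefore at most $\min\{2\xi^2,|\xi|^3\}$ in absolute value. The variables $x_k$ and $g$ share their first two moments, and $\mathbf E|g|^3\le2$. Thus, for $0<u\le t$,

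$$\mathbf Ef(\sqrt u\,x_k+\tau)\le\mathbf Ef(\sqrt u\,g+\tau)+u\,\omega(t)=\sqrt\theta\,e^{-\theta\tau^2}+u\,\omega(t),\qquad\theta=\frac1{1+2u}.\tag{11}$$

Let $\Phi(A)=\det(I+2A)^{-1/2}$ and $J(A)=\operatorname{tr}A+\|A\|_F^2$. We prove by induction that

$$F(A)\le\Phi(A)\,e^{\omega(t)J(A)}\tag{12}$$

for every $A\succeq0$ whose diagonal entries are at most $t$.

In the notation (8), the Schur determinant formula gives $\sqrt\theta\,\Phi(S+\theta ww')=\Phi(A)$. Also, $A$ is the sum of $S\oplus0$ and a positive semidefinite rank-one matrix of trace $u+r$. The determinant formula for a rank-one update gives

$$\Phi(S)\le\Phi(A)\sqrt{1+2(u+r)}\le\Phi(A)(1+u+r).$$

Both $S$ and $S+\theta ww'$ lie between $0$ and $D$. Their diagonal entries are therefore at most $t$, and their values of $J$ are at most $J(D)$. Lemma 3, (11) and the induction hypothesis give

$$F(A)\le\Phi(A)\,e^{\omega(t)J(D)}\big[1+\omega(t)\,u(1+u+r)\big].$$

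Since $J(A)-J(D)=u(1+u+2r)$, this proves (12). Taking $A=tB_a'B_a$ gives (4).

The function $\lambda\mapsto\lambda^{-1}\log(1+2t\lambda)=\int_0^{2t}(1+\tau\lambda)^{-1}d\tau$ is convex and decreasing. Jensen's inequality, applied to the eigenvalues $\lambda_i$ of $P$ with weights $\lambda_i/d$, gives

$$\log\det(I+2tP)\ge\frac d{\bar\mu}\log(1+2t\bar\mu).$$

Apply Markov's inequality with $t=\epsilon/(2\bar\mu(1-\epsilon))$. Since $1+t\mu(a)\le1+2t\bar\mu=1/(1-\epsilon)$, we obtain (5). ∎

The exponent in Theorem 1 is optimal for each signal and each input law whose fourth moment equals $\kappa$.

**Claim 1:** Fix $a\ne0$, padded with zeros as $d$ grows, and an i.i.d. input satisfying Assumption 1 with $\mathbf Ex_k^4=\kappa$. Take $c=0$. There are no constants $\theta>1$ and $C<\infty$ such that the probability in (2) is at most $C\exp(-\theta\epsilon^2d/(2V(a)))$ for all $d$ and $\epsilon$.

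*Proof:* See Appendix B. ∎

*Remark 1:* Skewed inputs do need a larger threshold in Assumption 1. A standardized two-point law with third moment $\gamma$ has $x^2=\gamma x+1$ and fourth moment $\kappa=\gamma^2+1$. A cumulant expansion gives

$$\log\mathbf E\,e^{-u(x+\gamma u)^2}=-u+\frac{\kappa-1}2u^2+\gamma^2\Big(1-\frac{\gamma^2}6\Big)u^3+O(u^4).$$

Thus (3) can fail for skewed inputs when $3\le\kappa<7$. We leave the range $7\le\kappa<8$ open.

## III. CONCENTRATION BOUNDS FOR SPARSE SIGNALS

Let $\hat a(\phi)=\sum_ja_je^{2\pi ij\phi}$ and $\mathcal R_a(\tau)=\sum_ja_ja_{j+\tau}$. The operator norm of $B_a$ is at most $\|a\|_1$, and $P_{ij}=\mathcal R_a(i-j)$. Therefore

$$\mu(a)\le\rho(a)\le\frac{\|a\|_1^2}{\|a\|_2^2},\qquad \|P(a)\|_F^2\le d\sum_{\tau\in\mathbb Z}\mathcal R_a(\tau)^2=d\int_0^1|\hat a|^4.\tag{13}$$

If $a$ is $s$-sparse, then $\mu(a)\le s$, as noted in [1]. Theorem 1 gives the exponent

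$$\frac{\epsilon^2d}{4s+2(\kappa-3)},$$

in which sparsity and kurtosis add, whereas in the bound from Finner's inequality they multiply. For any fixed input law of finite variance and fixed $\epsilon$, Theorem 2 gives the exponent

$$\frac d{2s}\Big(\log\frac1{1-\epsilon}-\epsilon-o(1)\Big)\qquad\text{as }s\to\infty,$$

uniformly in $d$, $n$ and $a$.

*Remark 2:* Most signals do much better. Fix the magnitudes $|a_j|$ and choose the signs independently and uniformly. For $\tau\neq0$, orthogonality gives the standard identity $\mathbf E\mathcal R_a(\tau)^2=\sum_ja_j^2a_{j+\tau}^2$, so (13) yields $\mathbf E\mu(a)\le2$. For most sign patterns the exponent in (2) is thus at least a constant times $\epsilon^2d/\kappa$, whatever the sparsity.

## IV. SYSTEM IDENTIFICATION / TOEPLITZ RECOVERY

We now extend the lower tail bound to all signals at once and deduce a recovery guarantee.

### A. Related Work

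For Gaussian inputs, [1] obtains the Restricted Isometry Property from $d=\mathcal O(s^2\log(n/s))$ measurements. Rauhut, Romberg and Tropp [13] reached $(s\log n)^{3/2}$, and Krahmer, Mendelson and Rauhut [14] reached $s\log^2s\log^2n$ for sub-Gaussian inputs. See [15] for subexponential inputs and [16] for randomly selected outputs. For light-tailed inputs the nearly linear bounds are better than ours. Our result needs only four moments.

The proof uses Maurey's sampling argument, which [4] and [17] apply to matrices with independent rows.

### B. Recovery Condition: A Restricted Eigenvalue Bound

Let $\Gamma(a)=d\|a\|_2^2-\|Xa\|_2^2$. Let $\Delta=\max_j(\|Xe_j\|_2^2-d)_+$, which can be computed from the input.

**Theorem 3:** Under Assumption 1, let $\delta\in(0,1)$ and $L=\log(4n/\delta)$. With probability at least $1-\delta$, all $a\ne0$ and all integers $k\ge2$ satisfy

$$\Gamma(a)\le6\sqrt{\kappa dL}\,\Big(\sqrt{k\mu(a)}\,\|a\|_2^2+\frac{2\|a\|_1^2}{\sqrt k}\Big)+\frac{2\Delta\|a\|_1^2}k.\tag{14}$$

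*Proof:* There are at most $(2n)^k$ averages $b$ of $k$ signed coordinate vectors. Since $V(b)\le\kappa\mu(b)$ for $b\neq0$, Theorem 1 shows that each of them satisfies

$$\Gamma(b)\le\sqrt{2\kappa kL}\,\|P(b)\|_F\tag{15}$$

except with probability $e^{-kL}$. The total failure probability is at most $\sum_{k\ge1}(\delta/2)^k\le\delta$. Fix an input for which (15) holds for all $k$ and $b$.

By scaling, assume $\|a\|_1=1$. Let $b$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(a_j)e_j$ with probability $|a_j|$. Expanding the squares gives

$$\mathbf E_b\Gamma(b)=\Big(1-\frac1k\Big)\Gamma(a)+\frac1k\sum_j|a_j|\Gamma(e_j)\ge\Big(1-\frac1k\Big)\Gamma(a)-\frac\Delta k.$$

For each $\phi$, the difference $\hat b(\phi)-\hat a(\phi)$ is an average of $k$ i.i.d. centered variables of modulus at most 2 and second absolute moment at most 1. Its fourth absolute moment is at most $(4k+3k(k-1))/k^4\le4/k^2$. By (13), $\mathbf E_b\|P(b-a)\|_F\le2\sqrt d/k$.

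Since $0\preceq P(b)\preceq2P(a)+2P(b-a)$, it follows that

$$\mathbf E_b\|P(b)\|_F\le2\sqrt{d\mu(a)}\,\|a\|_2^2+\frac{4\sqrt d}k.$$

Average (15) over $b$, and use $1-1/k\ge1/2$ and $4\sqrt2<6$. ∎

**Corollary 1:** In the setting of Theorem 3, suppose that $d<n$ and

$$d\ge C\kappa\Big(s^{3/2}L+s\,(n/\delta)^{1/4}\sqrt L\Big),\tag{16}$$

where $C$ is a sufficiently large absolute constant. With probability at least $1-2\delta$, the following holds for every $s$-sparse $a$ and every $y=Xa+z$ with $\|z\|_2\le\eta$. Any minimizer $a^\star$ of $\|b\|_1$ subject to $\|Xb-y\|_2\le\eta$ satisfies $\|a^\star-a\|_2\le3\eta/\sqrt d$.

*Proof:* Each $\|Xe_j\|_2^2-d$ is a difference of two partial sums of the variables $x_i^2-1$. Kolmogorov's maximal inequality gives $\Delta\le2\sqrt{2\kappa n/\delta}$ with probability at least $1-\delta$. Assume this bound and (14).

Take $k=\lfloor d/(72^2\kappa Ls)\rfloor$, which is at least 2 for large $C$. If $\|h\|_2=1$ and $\|h\|_1\le2\sqrt s$, then $\mu(h)\le4s$ by (13). Hence

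$$\Gamma(h)\le12\sqrt{\kappa dLks}+48s\sqrt{\frac{\kappa dL}k}+\frac{8s\Delta}k\le\frac d6+C'\kappa Ls^{3/2}+\frac{C'\kappa Ls^2\Delta}d,$$

with $C'$ absolute. By (16), this is at most $d/2$.

The error $h=a^\star-a$ satisfies $\|h\|_1\le2\sqrt s\,\|h\|_2$, because $\|a^\star\|_1\le\|a\|_1$ and $a$ is $s$-sparse. Therefore $d\|h\|_2^2/2\le\|Xh\|_2^2\le4\eta^2$. ∎

*Remark 3:* The power $n^{1/4}$ is necessary even for $s=1$, by an adaptation of the spiky example in [17]. Let the inputs be i.i.d. and symmetric, with modulus $H=n^{1/4}$ with probability $1/n$ and modulus 1 otherwise. After normalization, their fourth moment is at most 2.

Suppose $d<H/2$. With probability tending to $1/e$, exactly one input has modulus $H$ and its index lies in $(d,n]$. Then $Xe_n$ has entries $\pm1$. Also, $d$ other columns form a matrix $\pm HI+E$, where the columns of $E$ have $\ell_1$ norm at most $d$. So $Xe_n$ is a combination of those columns whose coefficients have $\ell_1$ norm at most $d/(H-d)<1$, and $\ell_1$ minimization does not recover $e_n$.

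## V. DETECTION WITH COMPRESSIVE SENSING

### A. Problem Setup

As in [1] and [18], we test for a known change $h\neq0$ in the impulse response. The observation is $y=z$ without the change and $y=Xh+z$ with it, where $z\sim\mathcal N(0,\sigma^2I)$ is independent of the known input. At false-alarm level $\alpha$, the likelihood ratio test has detection probability

$$P_D(\alpha)=Q\big(Q^{-1}(\alpha)-\|Xh\|_2/\sigma\big),$$

where $Q$ is the standard Gaussian tail function. A performance guarantee therefore needs only the lower tail of $\|Xh\|_2$.

### B. Error Bounds and ROCs

Under Assumption 1, Theorem 1 bounds the whole receiver operating characteristic (ROC). With probability at least $1-\delta$ over the input, for all $\alpha$,

$$P_D(\alpha)\ge Q\Big(Q^{-1}(\alpha)-\frac{\|h\|_2}\sigma\Big(d-\sqrt{2dV(h)\log(1/\delta)}\Big)_+^{1/2}\Big).$$

With equal priors, the optimal test has conditional error probability $Q(\|Xh\|_2/(2\sigma))\le\frac12e^{-\|Xh\|_2^2/(8\sigma^2)}$. Put $\gamma=\min\{\|h\|_2^2/(8\sigma^2),\,1/V(h)\}$. By (3) with $t=\gamma/\|h\|_2^2$, the error probability averaged over the input is at most

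$$\tfrac12\exp\Big(-d\gamma\Big(1-\frac{\gamma V(h)}2\Big)\Big).$$

## VI. CONCLUSION

The lower tail bound for Gaussian compressive Toeplitz matrices extends, with an optimal constant, to independent inputs with four moments. An asymptotic version holds with two moments. The main step, Lemma 4, shows that a scalar lower tail inequality passes without loss to all positive semidefinite quadratic forms, so (3) also covers circulant matrices, arbitrary sampling patterns and multichannel convolutions. We do not know whether the term $s^{3/2}$ in (16) can be made nearly linear under a fourth moment assumption.

## APPENDIX

### A. Proof of Lemma 1

*Proof:* Write $x=x_k$. The left side of (6) is nonincreasing in $u$, and the right side is increasing for $u\ge1/v$. We may therefore assume $0<u\le1/v\le1/2$.

Let $c$ attain the supremum, and put $W=e^{-u(x-c)^2}$ and $M=\mathbf EW$. Then $M\ge\mathbf Ee^{-ux^2}\ge e^{-u}$. Stationarity in $c$ gives $cM=\mathbf E[xW]$, so $c^2M^2\le\operatorname{Var}W\le M(1-M)$. Hence $c^2\le e^u-1<1$.

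Let $Z=(x-c)^2$ and $m=\mathbf EZ=1+c^2$. Take any $\sigma^2\ge\max\{\operatorname{Var}Z,m^2\}$, and set

$$b=m+\frac{\sigma^2}m,\qquad p=\frac mb,\qquad\beta=b-2m\ge0.$$

The function $\psi(z)=\int_0^ue^{-\tau z}d\tau$ is convex and decreasing, and $z\psi(z)=1-e^{-uz}$. Jensen's inequality with the weight $Z/m$ gives

$$1-M=\mathbf E[Z\psi(Z)]\ge m\,\psi(\mathbf EZ^2/m)\ge m\,\psi(b).$$

This is Bennett's two-point bound [19]. It says that $\log M\le\Lambda(u)$, where $\Lambda(\tau)=\log(1-p+pe^{-\tau b})$.

We have $\Lambda(0)=0$ and $\Lambda'(0)=-m$. By convexity, $1-p+pe^{-\tau b}\ge e^{-\tau m}$, so

$$\Lambda''(\tau)=\frac{\sigma^2e^{-\tau b}}{(1-p+pe^{-\tau b})^2}\le\sigma^2e^{-\beta\tau}.$$

Integrating twice gives

$$\log M\le-u(1+c^2)+\frac{\sigma^2u^2}{2(1+\beta u/3)}.\tag{17}$$

Here we used $e^{-z}-1+z\le z^2/(2+2z/3)$ for $z\ge0$. This holds because $6-4z+z^2-(6+2z)e^{-z}$ vanishes at zero together with its derivative, and has second derivative $2-2(1+z)e^{-z}\ge0$.

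*Case 1: $\mathbf Ex^3=0$ and $v\ge2$.* Here $\operatorname{Var}Z\le v+4c^2$. Take $\sigma^2=v+4c^2$, which is at least $m^2$ because $|c|<1$. Then (17) gives

$$\log M\le-u+\frac{vu^2}2-uc^2(1-2u)\le-u+\frac{vu^2}2.$$

*Case 2: $v\ge7$.* Take $\sigma=\sqrt v+2|c|$, which bounds the standard deviation of $x^2-2cx$. Since $|c|<1$,

$$\sigma^2\ge7+10|c|+4c^2\ge7+8c^2+c^4=m^2+6m.$$

Thus $\beta\ge6$. By Cauchy–Schwarz, $\sigma^2\le(v+2c^2/u)(1+2u)$. Substituting both bounds into (17) gives $\log M\le-u+vu^2/2$. ∎

### B. Proof of Claim 1

*Proof:* Assume $\|a\|_2=1$. The sequence $y_i^2$ is stationary, has finite variance, and has a finite range of dependence. Also $\operatorname{Var}\|y\|_2^2=dV(a)\ge2d$. Standardized partial sums of such a sequence converge in law to $\mathcal N(0,1)$ [20].

Fix $z>0$ and take $\epsilon=z\sqrt{V(a)/d}$. As $d\to\infty$, the probability in (2) tends to $Q(z)$. The proposed bound would give $Q(z)\le Ce^{-\theta z^2/2}$ for all $z>0$. This is impossible for $\theta>1$, since $\log Q(z)\sim-z^2/2$ as $z\to\infty$. ∎

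## REFERENCES

[1] B. M. Sanandaji, T. L. Vincent, and M. B. Wakin, "Concentration of measure inequalities for compressive Toeplitz matrices with applications to detection and system identification," in *Proc. IEEE Conf. Decision and Control*, 2010.

[2] B. M. Sanandaji, T. L. Vincent, and M. B. Wakin, "Concentration of measure inequalities for Toeplitz matrices with applications," arXiv:1112.1968.

[3] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, 2003.

[4] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903.

[5] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, pp. 1302–1338, 2000.

[6] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

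[7] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[8] "A sharp Hanson–Wright inequality by diagonal tilting," arXiv:2612.51047.

[9] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high dimensional distributions," arXiv:1402.4492.

[10] S. Mendelson and G. Paouris, "Stable recovery and the coordinate small-ball behaviour of random vectors," arXiv:1904.08532.

[11] Y. Li, G. Pan, and W. Zhou, "When is Hotelling's $T^2$ asymptotically $F$-distributed?" arXiv:2610.12903.

[12] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[13] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," arXiv:1010.1847.

[14] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, pp. 1877–1904, 2014.

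[15] G. Dai, Z. Su, V. Ulyanov, and H. Wang, "On log-concave-tailed chaoses and the restricted isometry property," arXiv:2401.14860.

[16] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," arXiv:1610.04983.

[17] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188.

[18] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, vol. 4, pp. 445–460, 2010.

[19] G. Bennett, "Probability inequalities for the sum of independent random variables," *J. Amer. Statist. Assoc.*, vol. 57, 1962.

[20] P. H. Diananda, "The central limit theorem for $m$-dependent variables," *Proc. Cambridge Philos. Soc.*, vol. 51, 1955.
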